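# On the asymptotic variance of pseudo-marginal random walk Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading-order asymptotic variance of ergodic averages of the pseudo-marginal random walk Metropolis algorithm in high dimension $d$. The log-target is smooth with bounded Hessian, but needs no product structure or concavity, and the proposal variance is $O(1/d)$. The multiplicative noise is uniformly integrable and may vary smoothly with position. For functionals that decorrelate no faster than on the diffusive time scale, the variance is the sum of a diffusion term and a holding-time term. For product targets, position-independent noise and functionals of finitely many coordinates, the second term adds twice the relative second moment of the estimator to the autocorrelation time.

We then minimise variance times computing cost when the additive noise is Gaussian, independent of position, and has variance inversely proportional to the cost. In the same regime, a noise variance of 3.283 is at least 98% efficient for every such target, scaling and functional of finite asymptotic variance. Answering a question of Sherlock, Thiery, Roberts and Rosenthal, we show that the truly optimal tunings converge to their optimum, with acceptance rate 7.001%, for functionals of finitely many coordinates of a product target and for the mean of a well-conditioned log-concave target. This convergence fails for the log-density of a Gaussian target.

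## 1. Introduction

Markov chain Monte Carlo is often applied to posterior densities that can be estimated without bias but cannot be evaluated. The pseudo-marginal algorithm [2, 5] inserts such estimates into the Metropolis–Hastings ratio and still samples the exact target. Its random walk version (PsMRWM) has two tuning parameters: the size of the jumps and the effort spent on each estimate. The user wishes to minimise the asymptotic variance of an ergodic average multiplied by the cost of an iteration.

Sherlock, Thiery, Roberts and Rosenthal [18] optimised a surrogate, the limit of the expected squared jump distance (ESJD) as $d\to\infty$. For Gaussian noise in the log-target, of variance $\sigma^2$ and cost $1/\sigma^2$, they found the optimum $\sigma^2=3.283$, with acceptance rate 7.001%. They supported the surrogate by a diffusion limit for one coordinate of a product target. In their Section 6 they asked whether the algorithms that minimise the true autocorrelation time approach this optimum.

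There is reason for doubt. A large overestimate holds the chain in place for a long time, and with unbounded noise there is no spectral gap [2, 3]. A weak limit does not see rare long holding times, which can dominate the variance or make it infinite. Bounds that allow for them have led to the advice to take $\sigma^2$ near one [13, 17].

This article computes the asymptotic variance itself. We take a smooth log-target with bounded Hessian, a proposal variance $\lambda^2=O(1/d)$, and uniformly integrable noise that may depend smoothly on position. Theorem 1 shows that, for every square-integrable $f$,
$$
\text{asymptotic variance}\approx\frac{\text{variance for a diffusion}}{\lambda^2}+2\times\big(\text{mean holding time, weighted by }f^2\big),
$$
with a vanishing relative error and an additive error $O(\lambda^{-5/3})\operatorname{Var}_\pi(f)$. The constants are uniform over targets and functionals, so multimodal and heavy-tailed targets are included. The diffusion has two speeds. Across the gradient of the log-target, the speed is given by the ESJD. Along the gradient, it solves a variational problem for the noise.

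Under the Gaussian cost model of [18], we deduce that $\sigma^2=3.283$ is at least 98% efficient for all these targets and scalings, provided that $d$ is large and the Langevin autocorrelation time of $f$ is finite and bounded below (Theorem 2). We then answer the question in [18] (Theorem 3). The answer is yes for functionals of finitely many coordinates of a product target and for the mean of a well-conditioned log-concave target. It is no for the log-density of a Gaussian target.

### 1.1. The PsMRWM

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$. Its estimate at $x$ is $\pi(x)e^{w(x,V)}$, where the auxiliary variable $V$ has a fixed law $Q$ and $\mathbb E e^{w(x,V)}=1$. Write $G_x$ for the law of the additive noise $w(x,V)$.

From $(x,v)$ the algorithm draws $x^*\sim N(x,\lambda^2I)$ and $v^*\sim Q$, and accepts the pair with probability
$$
1\wedge\exp\{U(x)-U(x^*)+w(x^*,v^*)-w(x,v)\}.
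$$
Let $\bar a(x,v)$ be the mean of this probability, so that $1/\bar a(x,v)$ is the mean holding time at $(x,v)$. The transition kernel $P$ is reversible for $\tilde\pi(dx,dv)=\pi(dx)e^{w(x,v)}Q(dv)$. For the stationary chain and $f\in L^2(\pi)$, put
$$
\operatorname{var}(f,P)=\lim_{N\to\infty}\frac1N\operatorname{Var}\Big(\sum_{k=1}^Nf(X_k)\Big)\in[0,\infty].
$$
The integrated autocorrelation time is $\operatorname{var}(f,P)/\operatorname{Var}_\pi(f)$.

### 1.2. Related literature

Pitt et al. [13] tuned the noise for an ideal independence proposal, and Doucet et al. [8] optimised bounds for general proposals. Schmon et al. [15] identified a large-sample limiting chain in fixed dimension and tuned it numerically. Pitt [12] approximates autocorrelation times in growing dimension for safeguarded autoregressive proposals, and tunes them through an upper bound.

Conditions for a finite variance, and bounds on it, appear in [1, 3, 7]. The closest bounds to our first result are those of Sherlock [17] for position-independent noise. Let $m_2=\int e^{2w}G(dw)$. His upper bound on the autocorrelation time is of order $m_2$ divided by the spectral gap of the exact chain, and his lower bound is of order $m_2$. For a gap of order $1/d$, this leaves a factor $d$ between them. Corollary 1 shows that for product targets the effects of $d$ and $m_2$ add, and gives both constants.

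Without noise, the diffusion limit of [14] was extended to weakly dependent coordinates in [19] and obtained through Dirichlet forms in [20]. Radial observables were found to have their own limits in [9].

Our proof borrows the corrector from homogenisation theory [10], and local averaging from the comparison of graph and manifold Laplacians [6]. It also uses the factorised lower bound on the acceptance probability from [8] and the positivity argument of [16].

### 1.3. Notation

Test functions $f$ are centred under $\pi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\tilde\pi)$, which contains $L^2(\pi)$. Vectors carry the Euclidean norm and matrices the Hilbert–Schmidt norm. The Sobolev space $\mathcal H$ has norm $\|\varphi\|_+^2=\|\varphi\|^2+\|\nabla\varphi\|^2$, and the same notation is used for vector fields. The standard Gaussian distribution function is $\Phi$.

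## 2. Studying the asymptotic variance in high dimensions

### 2.1. Target and proposal

**Assumption 1.** The function $U$ is smooth and $-H\preceq\nabla^2U\preceq H$ everywhere, for a constant matrix $H$ with largest eigenvalue one. The scaling satisfies $\lambda^2\operatorname{tr}H\le R^2$ for some $R\ge1$.

Any smooth $U$ with bounded Hessian satisfies the first condition with $H=I$, after a change of units. The second condition is then $\lambda\le R/\sqrt d$. No bounds on higher derivatives are needed.

### 2.2. Noise in the log-target

**Assumption 2.** Each $w(\cdot,v)$ is twice continuously differentiable. There are functions $\Lambda,M\ge1$ and a constant $K$ such that, for all $x$ and $v$,
$$
e^{w(x,v)}\le\Lambda(v),\qquad |\nabla_xw|^2+\frac{(\Delta_xw)^2}{\operatorname{tr}H}\le M(v)^2,
$$
$$
\mathbb E[\Lambda(V)M(V)^2]\le K,\qquad \mathbb E[1\wedge e^{w(x,V)}]\ge1/K.
$$

The last condition says that the noise alone does not drive the acceptance rate to zero. It holds for any uniformly integrable family of variables $e^{w(x,V)}$. For position-independent noise the other conditions are automatic once $K\ge2$: take $\Lambda=1\vee e^w$ and $M=1$. Gaussian noise with standard deviation $\sigma(x)$ qualifies if $\sigma$, $\nabla\sigma$ and $\Delta\sigma/\sqrt{\operatorname{tr}H}$ are bounded.

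Our small parameter is
$$
\varepsilon=\lambda^{1/3}+\omega^{1/2},\qquad
\omega=\sup_x\mathbb E\big[e^{w(x,V)};\ e^{w(x,V)}>\lambda^{-2/3}\big].
$$
Under uniform integrability, $\varepsilon\to0$ as $\lambda\to0$. If the second moments are bounded and $H=I$, then $\varepsilon=O(d^{-1/6})$.

### 2.3. The approximating diffusion

For $\ell\ge0$ and a noise law $G$, let $W,W'\sim G$ and $\eta\sim N(-\ell/2,1)$ be independent. Define
$$
\begin{aligned}
\alpha(\ell,G)&=\mathbb E\big[e^W\wedge e^{\ell\eta+W'}\big],\\
\beta(\ell,G)&=\inf_\chi\mathbb E\big[(e^W\wedge e^{\ell\eta+W'})\{\eta+\chi(W')-\chi(W)\}^2\big],
\end{aligned}\tag{2.1}
$$
where $\chi$ ranges over bounded measurable functions. The quantity $\alpha$ is the limiting acceptance rate of [18], and $\ell^2\alpha$ is the limiting ESJD. The quantity $\beta$ governs motion along the gradient. In that direction successive moves are correlated through the retained noise, and $\chi$ accounts for this correlation.

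Let $p(x)$ be the point of the ball $\{|y|\le R\}$ nearest to $-\lambda\nabla U(x)$. Write $p(x)=\ell(x)n(x)$ with $\ell(x)=|p(x)|$ and $|n(x)|=1$, and set
$$
A(x)=\alpha(\ell(x),G_x)\,(I-nn^\top)+\beta(\ell(x),G_x)\,nn^\top .
$$
Since $\alpha=\beta$ at $\ell=0$, the choice of $n$ there is immaterial.

The reversible diffusion with generator $(2\pi)^{-1}\operatorname{div}(\pi A\nabla\,\cdot\,)$, where $\pi$ is the target density, has Dirichlet form $\mathcal E(u)=\frac12\langle\nabla u,A\nabla u\rangle$. Its time averages have asymptotic variance
$$
\operatorname{var}(f,A)=2\sup_{u\in\mathcal H}\{2\langle f,u\rangle-\mathcal E(u)\}.\tag{2.2}
$$
We write $\operatorname{var}_0(f)$ for this quantity when $A=I$, that is, for the unit-speed Langevin diffusion.

### 2.4. The two contributions to the variance

Define the holding-time term and the total by
$$
\mathcal S(f)=\int\frac{f(x)^2}{\bar a(x,v)}\,\tilde\pi(dx,dv),\qquad
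\Gamma(f)=\frac{\operatorname{var}(f,A)}{\lambda^2}+2\mathcal S(f).
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are constants $\varepsilon_0>0$ and $C$, depending only on $K$ and $R$, such that if $\varepsilon\le\varepsilon_0$ then, for every centred $f\in L^2(\pi)$,*
$$
(1-C\varepsilon)\Gamma(f)-C\lambda^{-5/3}\|f\|^2\le\operatorname{var}(f,P)\le(1+C\varepsilon)\Gamma(f)+C\lambda^{-5/3}\|f\|^2 .
$$
*Infinite values are allowed.*

The eigenvalues of $A$ are bounded above and below (Lemma 1). The additive error can therefore be absorbed into the relative error whenever
$$
\operatorname{var}_0(f)\ge\tau\|f\|^2\tag{2.3}
$$
for a fixed $\tau>0$. This excludes only functionals that decorrelate much faster than the diffusive time scale. Taking $u$ proportional to $f$ in (2.2) gives $\operatorname{var}_0(f)\ge4\|f\|^4/\|\nabla f\|^2$. By the Cramér–Rao inequality, every centred linear function in $L^2(\pi)$ thus satisfies (2.3) with $\tau=4$.

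For product targets both terms are explicit. Write $s_d^2=\mathbb E_\pi|\nabla U|^2$.

**Corollary 1.** *Let $\pi=\pi_1^{\otimes d}$, where $\log\pi_1$ is smooth with bounded second derivative, and let $\lambda s_d\to\ell\in(0,\infty)$. Let the noise $W_d\sim G_d$ be independent of position, with $\{e^{W_d}\}$ uniformly integrable. Let $f\ne0$ be a fixed centred square-integrable function of the first $k$ coordinates with $\operatorname{var}_0(f)<\infty$. Then, as $d\to\infty$,*
$$
\operatorname{var}(f,P)=\{1+o(1)\}\left[\frac{s_d^2\operatorname{var}_0(f)}{\ell^2\alpha(\ell,G_d)}+2\,\mathbb E[e^{2W_d}]\,\|f\|^2\right].\tag{2.4}
$$

**Remark.** The first term is the prediction of the diffusion limit in [18]. It is asymptotically correct if and only if $\mathbb Ee^{2W_d}=o(d)$. For example, take log-normal multiplicative noise, replace it by $d^2$ with probability $d^{-3}$, and renormalise. The limiting acceptance rate, ESJD and variance of $W_d$ are unchanged, but the autocorrelation time increases by $2d+o(d)$.

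## 3. Optimising the asymptotic variance

In this section $G_x=N(-\sigma^2/2,\sigma^2)$ for every $x$, and an iteration costs $1/\sigma^2$. This is the standard asymptotic regime of [18]. The quantity to be minimised is
$$
\mathcal C(\lambda,\sigma^2)=\operatorname{var}(f,P)/\sigma^2 .
$$
We write $\alpha(\ell,\sigma^2)$ and $\beta(\ell,\sigma^2)$ for the speeds (2.1). The first equals $2\Phi(-\frac12\sqrt{\ell^2+2\sigma^2})$.

By [18, Corollary 1], $\sigma^2\ell^2\alpha$ is maximised at $\ell_{\rm opt}\approx2.562$ and $\sigma^2_{\rm opt}\approx3.283$, where $\alpha=\alpha_{\rm opt}\approx7.001\%$. The maximiser is unique: it satisfies $\ell^2=2\sigma^2$, and $\sigma^4\Phi(-\sigma)$ is strictly log-concave.

### 3.1. Choice of the noise variance

We have no closed form for $\beta$, but the following properties suffice.

**Proposition 1.** *Fix $\ell\ge0$, and let $h(s)$ be either $\alpha(\ell,s)$ or $\beta(\ell,s)$.*

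1. *The function $e^{s/4}h(s)$ is nonincreasing on $(0,\infty)$.*
2. *The function $s^{0.3505}e^{s/4}h(s)$ is nondecreasing on $(0,3.283]$.*
3. *Near $(\ell_{\rm opt},\sigma_{\rm opt}^2)$ we have $\beta<\alpha/2$, and $\ell^2\beta$ is strictly decreasing in $\ell$.*

**Theorem 2.** *For each $R\ge1$ and $\tau>0$ there is $\lambda_0>0$ with the following property. If Assumption 1 holds with $\lambda\le\lambda_0$, and $\tau\|f\|^2\le\operatorname{var}_0(f)<\infty$, then*
$$
\inf_{\sigma>0}\mathcal C(\lambda,\sigma^2)\ge0.98\,\mathcal C(\lambda,3.283)
\qquad\text{and}\qquad
\mathcal C(\lambda,1)\ge1.2\,\mathcal C(\lambda,3.283).
$$

With $H=I$, the condition $\lambda\le\lambda_0$ holds for all large $d$. The scaling need not be well tuned, and $|\nabla U|$ need not concentrate. In this regime the noise level can thus be chosen with no further knowledge of the target or the functional.

### 3.2. Joint optimisation

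Call $(\lambda_d,\sigma_d^2)$ *asymptotically optimal* if
$$
\mathcal C(\lambda_d,\sigma_d^2)\le\{1+o(1)\}\inf_{\lambda>0,\,\sigma>0}\mathcal C(\lambda,\sigma^2).
$$
The infimum is over all tunings, with no restriction on their order of magnitude. Exact minimisers are asymptotically optimal.

**Theorem 3.** *Consider either of the following settings.*

* *(a) The target and functional are as in Corollary 1.*
* *(b) Each $U$ is smooth with $\mu I\preceq\nabla^2U\preceq I$, for a fixed $\mu>0$, and $\mathcal C$ is summed over the $d$ centred coordinate functions.*

*Then every asymptotically optimal sequence satisfies $\lambda_ds_d\to\ell_{\rm opt}$ and $\sigma_d^2\to\sigma_{\rm opt}^2$, and its acceptance rate tends to $\alpha_{\rm opt}$. Conversely, every sequence with these limits is asymptotically optimal.*

*In contrast:*

* *(c) If $\pi=N(0,I)$ and $f(x)=|x|^2-d$, then no sequence with these limits is asymptotically optimal. Along such a sequence, the ratio of $\operatorname{var}(f,P)$ to the ESJD prediction $\operatorname{var}_0(f)/(\lambda_d^2\alpha_{\rm opt})$ has a limit greater than two.*

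## 4. Proofs of results

Unless stated otherwise, $\lambda\le1$, and constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $K$ and $R$.

Let $X\sim\pi$, $Z\sim N(0,I)$ and $V,V^*\sim Q$ be independent. Put $X^*=X+\lambda Z$, $W=w(X,V)$, $W^*=w(X^*,V^*)$, and
$$
r=U(X)-U(X^*),\qquad a=1\wedge e^r,\qquad c=e^W\wedge e^{r+W^*}.
$$
For a random weight $b\ge0$, write $\|F\|_b^2=\mathbb E[bF^2]$. A function written without arguments is evaluated at $(X,V)$, and $\delta g=g(X^*,V^*)-g(X,V)$.

The measure with weight $c$ is invariant under exchange of $(X,V)$ and $(X^*,V^*)$. Hence
$$
\mathcal D(g,h):=\langle g,(1-P)h\rangle=\tfrac12\mathbb E[c\,\delta g\,\delta h]=-\mathbb E[c\,g\,\delta h],
\qquad \|g\|_c^2=\langle g,\bar ag\rangle .
$$
We write $\mathcal D(g)=\mathcal D(g,g)$. The Gaussian kernel and the kernel $(s,t)\mapsto s\wedge t$ are positive definite, so $\mathbb E[c\,g(X,V)g(X^*,V^*)]\ge0$. Thus $\mathcal D(g)\le\|g\|_c^2$, and $P$ is a positive operator. The spectral theorem gives
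$$
\operatorname{var}(f,P)=2\sup_g\{2\langle f,g\rangle-\mathcal D(g)\}-\|f\|^2\ \ge\ \sup_g\frac{\langle f,g\rangle^2}{\mathcal D(g)}.\tag{4.1}
$$
The suprema are over $L^2(\tilde\pi)$, or equivalently over bounded $g$.

Jensen's inequality and direct comparison give
$$
\mathbb E[c\mid X,Z]\le a,\qquad \mathbb E[c\mid X,Z,V^*]\le a\Lambda(V^*),\qquad c\ge a(1\wedge e^W)(1\wedge e^{W^*}).\tag{4.2}
$$
Since $r\ge-\lambda Z\cdot\nabla U(X)-\lambda^2Z^\top HZ/2$, the symmetry of $Z$ yields $\mathbb E[a\mid X]\ge\frac12e^{-R^2/2}$. Consequently
$$
\mathbb E[c\mid X,V]\gtrsim1\wedge e^W,\qquad\text{that is,}\qquad 1/\bar a\lesssim1\vee e^w.\tag{4.3}
$$

Let $X_s=X+s\lambda Z$ for $0\le s\le1$. Convexity of $U(x)+x^\top Hx/2$ gives
$$
\pi(x)^{1-s}\pi(x+\lambda z)^s\le\pi(x+s\lambda z)e^{\lambda^2z^\top Hz/8}.
$$
The matrix $\Xi=(I-\lambda^2H/4)^{-1/2}$ has determinant bounded in terms of $R$. Therefore, for $F\ge0$,
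$$
\mathbb E[aF(X_s,Z)]\le\mathbb E[e^{sr}F(X_s,Z)]\lesssim\mathbb E[F(X,\Xi Z)],\tag{4.4}
$$
with a constant depending only on $R$.

We shall compare $c$ with a weight whose coefficients are frozen at $X$:
$$
\zeta=Z-p(X)/2,\qquad r_0=p(X)\cdot\zeta,\qquad c_0=e^W\wedge e^{r_0+w(X,V^*)}.
$$
Since $\mathbb E[c_0\mid X,V]\le1\wedge e^W$, (4.3) shows that $\|g\|_{c_0}\lesssim\|g\|_c$.

### 4.1. Proof of Theorem 1

We need four lemmas, which are proved in the Appendix. Let $\mathsf L=\Delta-\nabla U\cdot\nabla$ and $T_t=e^{t\mathsf L}$. The semigroup acts componentwise on vector fields.

**Lemma 1 (Corrector).** *There is a vector field $\boldsymbol\chi(x,v)$, bounded by $C$ and $CM(v)$-Lipschitz in $x$, such that $\mathbf D=\zeta+\boldsymbol\chi(X,V^*)-\boldsymbol\chi(X,V)$ satisfies*
$$
\mathbb E[c_0\mathbf D\mid X,V]=0,\qquad
\mathbb E[c_0\mathbf D\mathbf D^\top\mid X]=\mathbb E[c_0\mathbf D\zeta^\top\mid X]=A(X).
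$$
*Moreover $C^{-1}I\preceq A\preceq CI$. The matrix $A^{1/2}$ is Lipschitz, and $\sum_i|(\partial_iA^{1/2})y|^2\lesssim|y|^2$ for $y\in\mathbb R^d$.*

For $u$ in the domain of $\mathsf L$, define $u^\sharp(x,v)=u(x)+\lambda\boldsymbol\chi(x,v)\cdot\nabla u(x)$.

**Lemma 2 (Consistency).** *For $u,\psi$ in the domain of $\mathsf L$ and $h\in L^2(\tilde\pi)$,*
$$
\mathcal D(u^\sharp)^{1/2}\le\lambda\mathcal E(u)^{1/2}+C\lambda^2\|\nabla u\|_+,\tag{4.5}
$$
$$
|\mathcal D(h,u^\sharp)|\lesssim\lambda^2\|h\|_c\|\nabla u\|_+,\tag{4.6}
$$
$$
|\mathcal D(\psi,u^\sharp)-\lambda^2\mathcal E(\psi,u)|\lesssim\lambda^3\big(\|\nabla\psi\|_+\|\nabla u\|+\|\nabla\psi\|\|\nabla u\|_+\big).\tag{4.7}
$$
*Also $\mathbb E[1\wedge|r-r_0|]+\mathbb E|c-c_0|\lesssim\lambda$.*

**Lemma 3 (Smoothing).** *For $\varphi\in\mathcal H$ and $0<t\le1$,*
$$
\|\nabla T_t\varphi\|\le\|\nabla\varphi\|,\qquad
\|T_t\varphi-\varphi\|\le\sqrt t\,\|\nabla\varphi\|,\qquad
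\|\nabla T_t\varphi\|_+\lesssim t^{-1/2}\|\nabla\varphi\|,
$$
$$
\|A^{1/2}\nabla T_t\varphi-T_t(A^{1/2}\nabla\varphi)\|\lesssim\sqrt t\,\|\nabla\varphi\|.\tag{4.8}
$$

**Lemma 4 (Local averaging).** *For each bounded $g(x,v)$ there is a bounded $\psi_0\in\mathcal H$ with $\lambda^2\|\nabla\psi_0\|^2+\|g-\psi_0\|_c^2\lesssim\mathcal D(g)$.*

**The lower bound.** Let $t=\lambda^{2/3}$, $\varphi\in\mathcal H$ and $u=T_t\varphi$. Let $h$ equal $f/\bar a$ where $|f|/\bar a\le j$, and zero elsewhere. Then $\mathcal S_j:=\langle f,h\rangle=\|h\|_c^2$ increases to $\mathcal S(f)$ as $j\to\infty$, and $\mathcal D(h)\le\mathcal S_j$.

Lemmas 1–3 give
$$
\mathcal D(u^\sharp)\le(1+C\lambda^{1/3})\lambda^2\mathcal E(\varphi),\qquad
\|u^\sharp-\varphi\|\lesssim\lambda^{1/3}\mathcal E(\varphi)^{1/2},
$$
$$
\lambda^{-2}|\mathcal D(h,u^\sharp)|\lesssim\lambda^{-1/3}\mathcal S_j^{1/2}\mathcal E(\varphi)^{1/2}\le\lambda^{2/3}\{\mathcal S_j+\lambda^{-2}\mathcal E(\varphi)\}.
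$$
For $g=\lambda^{-2}u^\sharp+h$ it follows that
$$
2\langle f,g\rangle-\mathcal D(g)\ge\lambda^{-2}\{2\langle f,\varphi\rangle-(1+C\lambda^{1/3})\mathcal E(\varphi)\}+(1-C\lambda^{2/3})\mathcal S_j-C\lambda^{-5/3}\|f\|^2 .
$$
Take the supremum over $\varphi$ and $j$, and use (2.2) and (4.1).

**The upper bound.** Let $g$ be bounded and put $N=\mathcal D(g)^{1/2}$. We extract from $g$ a smooth function of position and a function supported on large overestimates, and show that $N^2$ bounds the sum of their energies.

Take $\psi_0$ from Lemma 4. With $s=\lambda^{4/3}$ and $t=\lambda^{2/3}$, put $\psi=T_s\psi_0$, $\varphi=T_t\psi$ and $u=T_t\varphi$. By Lemmas 3 and 4, the gradients of all three functions have norm $O(N/\lambda)$, and
$$
\|\nabla\psi\|_+\lesssim\lambda^{-5/3}N,\quad
\|\nabla u\|_+\lesssim\lambda^{-4/3}N,\quad
\|g-\psi\|_c\lesssim\lambda^{-1/3}N,\quad
\|\psi_0-\varphi\|\lesssim\lambda^{-2/3}N.
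$$
Applying (4.6) to $g-\psi$ and (4.7) to $\psi$ gives
$$
\mathcal D(g,u^\sharp)=\lambda^2\mathcal E(\psi,u)+O(\lambda^{1/3}N^2).
$$
Since $T_t$ is a self-adjoint contraction, (4.8) and (4.5) now yield
$$
\mathcal D(g,u^\sharp)=\lambda^2\mathcal E(\varphi)+O(\lambda^{1/3}N^2),\qquad
\mathcal D(u^\sharp)\le\lambda^2\mathcal E(\varphi)+C\lambda^{1/3}N^2.\tag{4.9}
$$

Next let $B=\{(x,v):e^{w(x,v)}>\lambda^{-2/3}\}$ and $h=(g-\psi_0)1_B$. Then $\|h\|_c\lesssim N$, and (4.6) gives $|\mathcal D(h,u^\sharp)|\lesssim\lambda^{2/3}N^2$.

Given $(X,Z,V^*)$, the variable $1_B$ increases with $W$, while $ce^{-W}$ decreases. They are therefore negatively correlated under the probability measure $e^{w(X,v)}Q(dv)$, so
$$
\mathbb E[c1_B\mid X,Z,V^*]\le\omega\,\mathbb E[c\mid X,Z,V^*].
$$
Also $\|\psi_0(X)-g(X^*,V^*)\|_c\lesssim N$. By the Cauchy–Schwarz inequality,
$$
\mathcal D(g,h)=\|h\|_c^2+\mathbb E\big[c\,h\,\{\psi_0(X)-g(X^*,V^*)\}\big]=\|h\|_c^2+O(\omega^{1/2}N^2).\tag{4.10}
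$$
Expand $0\le\mathcal D(g-u^\sharp-h)$ and use (4.9), (4.10) and $\mathcal D(h)\le\|h\|_c^2$. The result is
$$
\lambda^2\mathcal E(\varphi)+\|h\|_c^2\le(1+C\varepsilon)N^2.\tag{4.11}
$$

Finally, write $g=\varphi+h+(\psi_0-\varphi)+(g-\psi_0)1_{B^c}$. We have $\langle f,h\rangle\le\mathcal S(f)^{1/2}\|h\|_c$. By (4.3), $1/\bar a\lesssim\lambda^{-2/3}$ on $B^c$, so the last summand has norm $O(\lambda^{-1/3}N)$. The last two summands thus contribute to $\langle f,g\rangle$ at most
$$
C\lambda^{-2/3}\|f\|N\le C\lambda^{1/3}N^2+C\lambda^{-5/3}\|f\|^2 .
$$
Together with (4.11), this gives
$$
\begin{aligned}
2\langle f,g\rangle-N^2
&\le2\langle f,\varphi\rangle+2\mathcal S(f)^{1/2}\|h\|_c-(1-C\varepsilon)\{\lambda^2\mathcal E(\varphi)+\|h\|_c^2\}+C\lambda^{-5/3}\|f\|^2\\
&\le\frac{\Gamma(f)}{2(1-C\varepsilon)}+C\lambda^{-5/3}\|f\|^2 .
\end{aligned}
$$
Equation (4.1) completes the proof. ∎

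### 4.2. Proof of Corollary 1

If $\operatorname{var}_0(f)<\infty$, the Riesz theorem provides a field $j$ in the closure of $\{\nabla u:u\in\mathcal H\}$ with $2\langle f,u\rangle=\langle j,\nabla u\rangle$ and $\operatorname{var}_0(f)=\|j\|^2$. For a constant $\gamma\in[C^{-1},C]$, (2.2) gives
$$
2\gamma^{-1}\|j\|^2-\gamma^{-2}\langle j,Aj\rangle\le\operatorname{var}(f,A)\le\langle j,A^{-1}j\rangle .
$$
Hence
$$
|\operatorname{var}(f,A)-\operatorname{var}_0(f)/\gamma|\lesssim\|j\|\,\|(A-\gamma I)j\|.\tag{4.12}
$$

After a change of units, Assumptions 1 and 2 hold with $H=I$, a fixed $K$ and a fixed $R>\ell$, and $\varepsilon\to0$. The field $j$ is that of the $k$-dimensional problem, padded with zeros. By the law of large numbers, $\ell(X)\to\ell$ and $n_i(X)\to0$ in probability for $i\le k$. The function $\alpha(\cdot,G)$ is locally Lipschitz, uniformly in $G$. Dominated convergence and (4.12), with $\gamma=\alpha(\ell,G_d)$, give the first term of (2.4).

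For the second term, put $\iota(x,y)=\mathbb E[y\wedge e^{r+W^*}\mid X=x]$, so that
$$
\mathcal S(f)=\mathbb E\big[f(X)^2e^{2W}/\iota(X,e^W)\big].
$$
The function $\iota$ increases in $y$, is at least $(1\wedge y)/C$, and satisfies $\mathbb E\iota(X,\infty)=1$. By Lemma 2 and uniform integrability, $\iota(X,y)\to1$ in probability as $d\to\infty$ and then $y\to\infty$. It follows that $\iota(X,\infty)\to1$ in probability too.

Thus $\sup_{y'\ge y}|1/\iota(X,y')-1|$ is bounded and tends to zero in probability, in the same order of limits. The event $\{e^W\le y\}$ contributes $O(y)\|f\|^2$ to both $\mathcal S(f)$ and $\mathbb E[e^{2W}]\|f\|^2$. Therefore
$$
\mathcal S(f)=\{1+o(1)\}\,\mathbb E[e^{2W}]\|f\|^2+o(d).
$$
The first term of (2.4) is of order $d$, so Theorem 1 gives the result. ∎

### 4.3. Proof of Proposition 1

Let $z\sim N(0,1)$ and $w,w'\sim N(0,\sigma^2)$ be independent. Put
$$
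S=\ell z+w'-w,\qquad\Sigma^2=\ell^2+2\sigma^2,\qquad k=k(S)=e^{-|S|/2}.
$$
Since $e^s\wedge e^t=e^{(s+t)/2}k(s-t)$, a Gaussian change of measure in (2.1) gives $\alpha=e^{-\Sigma^2/8}m_0$ and $\beta=e^{-\Sigma^2/8}m$, where
$$
m_0=\mathbb Ek,\qquad m=\min_\chi\mathbb E[kD^2],\qquad D=z+\chi(w')-\chi(w).
$$
By Section A.1, the minimiser is bounded, locally uniformly in the parameters, and satisfies
$$
\mathbb E[kD\mid w]=0.\tag{4.13}
$$
In particular $m$ is continuous. For $\ell>0$, (4.13) expresses $\chi$ as a ratio of Gaussian convolutions. Since $k(s+\ell z)/k(s)$ lies between $e^{\pm\ell|z|/2}$, all derivatives of $\chi$ are bounded.

Let $F$ denote $\mathbb E[kD^2]$ as a function of $\sigma^2$, with $\chi$ frozen at the current minimiser. Then $m\le F$, with equality at the current value. So $F'$ bounds the right Dini derivatives of $m$ from above and the left ones from below, and it suffices to estimate $F'$.

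**Part 1.** Clearly $m_0$ decreases with $\Sigma$, and $m=m_0$ when $\ell=0$. We show that $F'\le0$ when $\ell>0$.

Write $\hat{\mathbb E}$ for expectation with weight $k/m_0$. Let $\xi=\Sigma/2$, $\mu_j=\int_0^\infty t^je^{-\xi t-t^2/2}dt$ and $e_j=\mu_j/\mu_{j-1}$. Integration by parts and the Cauchy–Schwarz inequality give
$$
e_j(\xi+e_{j+1})=j,\qquad e_j\le e_{j+1},\qquad
\kappa:=\frac{\hat{\mathbb E}S^2}{\Sigma^2}=e_1e_2=\frac{e_2}{\xi+e_2}.\tag{4.14}
$$
Define $\rho$ and $y$ by $\rho=m/m_0=1/(1+\ell^2y)$.

By (4.13), the minimiser also does at least as well as any linear $\chi$. The variable $z_\perp=z-\ell S/\Sigma^2$ is independent of $S$, has variance $\theta=1-\ell^2/\Sigma^2$, and satisfies $w'-w=\theta S-\ell z_\perp$. Linear regression of $z$ on $w'-w$ under $\hat{\mathbb E}$ therefore gives
$$
y\ge\frac{\kappa^{-1}-1}{\Sigma^2}=\frac{\xi+e_3}{8\xi}.\tag{4.15}
$$

Differentiating (4.13) in $w$ gives $\mathbb E[k'D\mid w]=-\chi'(w)\mathbb E[k\mid w]$. Hence
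$$
m=\mathbb E[kDz]=m_0+\ell\,\mathbb E[k'D],\qquad\hat{\mathbb E}\chi'(w)=(1-\rho)/\ell.\tag{4.16}
$$
The heat equation and the symmetry $(z,w,w')\mapsto(-z,w',w)$ give $F'=\mathbb E[\partial_w^2(kD^2)]$. Here $k''=k/4-\delta_0$, with $\delta_0$ the Dirac mass. Using (4.13) and its derivative, we obtain
$$
F'=m/4-p_0\,\mathbb E[D^2\mid S=0]-2\,\mathbb E[k\chi'(w)^2],\tag{4.17}
$$
where $p_0$ is the density of $S$ at zero. Since $\int k=4$, we have $p_0\ge m_0/4$.

Let $\Delta=\mathbb E[\chi'(w)\mid S=0]-\hat{\mathbb E}\chi'(w)$. Given $S=0$, we have $z\sim N(0,\theta)$ and $w'-w=-\ell z$, while $w+w'$ is independent of $z$. Integration by parts in $z$ gives $\mathbb E[Dz\mid S=0]=\theta(\rho-\ell\Delta)$. Therefore
$$
\mathbb E[D^2\mid S=0]\ge\theta(\rho-\ell\Delta)^2 .
$$

The law of $w$ given $S$ is its law given $S=0$, shifted by at most $|S|/\Sigma$ standard deviations. Under $\hat{\mathbb E}$ this shift is symmetric. Using $\cosh\ge1$, the law of $w$ under $\hat{\mathbb E}$ thus has density at least $\hat{\mathbb E}e^{-S^2/(2\Sigma^2)}\ge1-\kappa/2$ relative to its law given $S=0$. The reciprocal density has variance at most
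$$
\nu:=\frac{\kappa}{2-\kappa}=\frac1{1+\xi^2+\xi e_3}
$$
under $\hat{\mathbb E}$, and so $\Delta^2\le\nu\,\widehat{\operatorname{Var}}(\chi'(w))$.

Substitute these bounds into (4.17), and then minimise over $\Delta$:
$$
\begin{aligned}
-\frac{F'}{m_0}
&\ge-\frac\rho4+\frac\theta4(\rho-\ell\Delta)^2+\frac{2(1-\rho)^2}{\ell^2}+\frac{2\Delta^2}\nu\\
&\ge\rho^2\ell^2\Big\{y\Big(2y-\frac14\Big)-\frac1{4\Sigma^2}-\frac\nu{32}\Big\}
\ \ge\ \frac{\rho^2\ell^2}{32\xi^2}\big\{e_3(\xi+e_3)-2-\xi^2\nu\big\}.
\end{aligned}
$$
The last step uses (4.15).

Put $v=e_3(e_4-e_3)=3-e_3(\xi+e_3)$ and $q=\xi e_3$. The last bracket is nonnegative if and only if $v(1+\xi^2+q)\le1+q$. By (4.14), $e_4\le4/(\xi+e_4)=4e_3/3$, so $0\le v\le e_3^2/3$. Hence $q=3-v-e_3^2\le3(1-v)$. This gives $v\le1$ and $v\xi^2\le q^2/3\le q(1-v)$, which proves the required inequality.

**Part 2.** Let $b=w'-w$ and $b'=w'+w$, and write $\check{\mathbb E}$ for expectation with weight $kD^2/m$. Differentiating the Gaussian density gives
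$$
\frac{\sigma^2F'}{F}=\frac{N-1}2,\qquad N:=\frac{\check{\mathbb E}[b^2+b'^2]}{2\sigma^2}-1 .
$$
We compare $\chi$ with its translates and its dilates.

Replacing $\chi$ by $\chi(\cdot+t)$ amounts to shifting $b'$ by $2t$. The resulting value is minimal at $t=0$, so its second derivative there is nonnegative. This says that $\check{\mathbb E}b'^2\ge2\sigma^2$, and hence $\check{\mathbb E}b^2\le2\sigma^2N$.

Next put $g(b,t)=\mathbb E_z[k(\ell z+b)(z+t)^2]/k(b)$. For $\gamma\ge1$, the triangle inequality shows that $g(\gamma b,t)\ge g(b,t)$. Using $\chi(\gamma\,\cdot)$ as a competitor and changing variables,
$$
m\le\mathbb E\big[k(b)\,g(\gamma b,\chi(\gamma w')-\chi(\gamma w))\big]
=\frac m{\gamma^2}\,\check{\mathbb E}\exp\Big\{(1-\gamma^{-1})\frac{|b|}2+(1-\gamma^{-2})\frac{b^2+b'^2}{4\sigma^2}\Big\}.
$$
Differentiation at $\gamma=1$ gives
$$
1\le N+\tfrac12\check{\mathbb E}|b|\le N+\sigma\sqrt{N/2}.
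$$
For $\sigma^2\le3.283$ this forces $N\ge0.299$, so $\sigma^2F'/F\ge-0.3505$. The same argument with $D$ replaced by $1$ applies to $m_0$.

**Part 3.** At the optimum, $\ell^2=\Sigma^2/2$ and $\xi=\sigma_{\rm opt}$. The first-order condition for $\xi^4\Phi(-\xi)$ reads $\xi(\xi+e_1)=4$. Thus $\kappa=1-\xi e_1=\xi^2-3<1/3$. By (4.15), $\ell^2y>1$, so $\beta<\alpha/2$ at the optimum and, by continuity, near it.

Now regard $\ell^2m=\mathbb E[k(\ell D)^2]$ as an integral over $\ell z\sim N(0,\ell^2)$, and freeze the function $\ell\chi$. By the heat equation and (4.16), the derivative in $\ell^2$ is
$$
\tfrac12\ell^2\mathbb E[k''D^2]+2\ell\,\mathbb E[k'D]+m_0\le\ell^2m/8+2m-m_0 .
$$
The right Dini derivatives of $\ell^2\beta$ in $\ell^2$ are therefore at most $2\beta-\alpha$, which is negative near the optimum. ∎

### 4.4. Proof of Theorem 2

We first exclude extreme values of $\sigma$. For $0\le s\le1$, the bound $c\le e^{(1-s)W+s(r+W^*)}$ gives
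$$
\mathbb E[c\mid X,Z]\le e^{-s(1-s)\sigma^2}e^{sr}.\tag{4.18}
$$
By Minkowski's inequality and (4.4), for $u\in\mathcal H$,
$$
\|\delta u\|_c\le\lambda\int_0^1\|Z\cdot\nabla u(X_s)\|_c\,ds
\lesssim\lambda\|\nabla u\|\int_0^1e^{-s(1-s)\sigma^2/2}ds
\lesssim\lambda(1\wedge\sigma^{-2})\|\nabla u\|,
$$
with constants depending only on $R$. Then (4.1) yields
$$
\mathcal C(\lambda,\sigma^2)\gtrsim\lambda^{-2}(\sigma^2\vee\sigma^{-2})\operatorname{var}_0(f).
$$

On any compact range of $\sigma$, Assumption 2 holds with a common $K$. On such a range $\varepsilon\lesssim\lambda^{1/3}$, and $\mathcal S(f)\lesssim\|f\|^2$ by (4.3). Write $A_s$ for the matrix $A$ when $\sigma^2=s$. Theorem 1 and (2.3) give
$$
\mathcal C(\lambda,s)=\{1+O(\lambda^{1/3})\}\,\lambda^{-2}\operatorname{var}(f,sA_s),\tag{4.19}
$$
with a constant depending only on $R$, $\tau$ and the range. Comparison with $s=3.283$ confines the infimum to a compact range that depends only on $R$ and $\tau$.

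Put $s_*=3.283$. The eigenvectors of $A_s$ do not depend on $s$, so Proposition 1 gives
$$
sA_s\preceq(s/s_*)^\gamma e^{(s_*-s)/4}\,s_*A_{s_*},\qquad
\gamma=\begin{cases}0.6495,&s\le s_*,\\1,&s>s_*.\end{cases}
$$
On each branch the scalar factor is largest at $s=4\gamma$. The two maxima are $1.0194\ldots$ and $1.0184\ldots$, both below $1.02$. At $s=1$ the factor is below $0.82$.

By (2.2), $\operatorname{var}(f,\cdot)$ reverses the matrix order and is homogeneous of degree $-1$. Since $1/1.02>0.98$ and $1/0.82>1.2$, both claims follow from (4.19) for small $\lambda$. ∎

### 4.5. Proof of Theorem 3

Here constants may also depend on $\pi_1$, $f$ and $\mu$. Let $\bar{\mathcal C}=\mathcal C/\{s_d^2\operatorname{var}_0(f)\}$, where in case (b) the denominator is also summed over coordinates.

**Convergent tunings.** Suppose that $(\lambda_ds_d,\sigma_d^2)\to(\ell,\sigma^2)\in(0,\infty)^2$. We claim that in cases (a) and (b)
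$$
\bar{\mathcal C}(\lambda_d,\sigma_d^2)\to\{\sigma^2\ell^2\alpha(\ell,\sigma^2)\}^{-1}.\tag{4.20}
$$
In case (a) this is Corollary 1.

In case (b), $s_d^2=\mathbb E\Delta U\in[\mu d,d]$. The Poincaré inequality bounds the variance of $|\nabla U(X)|$ by $1/\mu$. So, for a large fixed $R$, $\ell(X)\to\ell$ in probability.

For $f_y(x)=y\cdot(x-\mathbb EX)$, the field of Section 4.2 is $j_y=2\int_0^\infty\nabla T_tf_y\,dt$. It is linear in $y$, and the gradient bound $|\nabla T_tf_y|\le e^{-\mu t}|y|$ [4] gives $|j_y|\le2|y|/\mu$ pointwise. Hence the coordinate fields satisfy $\sum_i(n\cdot j_i)^2\le4/\mu^2$ and $\sum_i|j_i|^2\le4d/\mu^2$. It follows that
$$
\sum_i\|\{A-\alpha(\ell,\sigma^2)I\}j_i\|^2=o(d).
$$
Each coordinate has variance in $[1,1/\mu]$ and Langevin asymptotic variance at least $4$. Summing (4.12) and applying Theorem 1 proves (4.20).

In both cases, Lemma 2 shows that the acceptance rate $\mathbb Ec$ tends to $\alpha(\ell,\sigma^2)$.

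**Arbitrary tunings.** Now let $\lambda,\sigma>0$ be unrestricted, and put $y=d(\lambda^2\wedge1)$. We show that, for some $\gamma>0$ and all large $d$,
$$
\bar{\mathcal C}(\lambda,\sigma^2)\ge\gamma\,\frac{e^{\sigma^2/4}}{\sigma^2}\,\frac{e^{\gamma y}}y.\tag{4.21}
$$
We use (4.1) and (4.18) with $s=1/2$; both hold for every tuning.

In case (a), fix $u\in C_c^\infty(\mathbb R^k)$ with $\langle f,u\rangle\ne0$. Then
$$
\mathcal D(u)\lesssim e^{-\sigma^2/4}(\lambda^2\wedge1)\,b(\lambda)^{d-k},\qquad
b(\lambda)=\mathbb E\int\sqrt{\pi_1(x)\pi_1(x+\lambda Z_1)}\,dx .
$$
By Plancherel's theorem, $b(\lambda)$ is the integral of $e^{-\lambda^2t^2/2}$ against a fixed probability density in $t$. Thus $b(\lambda)\le e^{-\gamma'(\lambda^2\wedge1)}$ for some $\gamma'>0$, and (4.21) follows.

In case (b), strong convexity gives $\mathbb E[e^{r/2}\mid Z]\le e^{-\mu\lambda^2|Z|^2/8}$. Hence
$$
\sum_i\mathcal D(x_i)\le e^{-\sigma^2/4}\lambda^2d\,(1+\mu\lambda^2/4)^{-d/2-1}\lesssim e^{-\sigma^2/4}\,ye^{-\gamma'y}.
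$$
The summed asymptotic variance is at least $\sum_i1/\mathcal D(x_i)\ge d^2/\sum_i\mathcal D(x_i)$, which again gives (4.21).

By (4.20) and (4.21), the pair $(\lambda_ds_d,\sigma_d^2)$ of an asymptotically optimal sequence eventually stays in a compact subset of $(0,\infty)^2$. By (4.20), each of its limit points maximises $\sigma^2\ell^2\alpha$. Uniqueness of the maximiser proves convergence, and (4.20) then gives the converse.

**Case (c).** Here $\mathsf Lf=-2f$, so $j=\nabla f=2x$ and $\operatorname{var}_0(f)=2\|f\|^2$. The field $j$ is parallel to $n$, and $\ell(X)\to\ell$ in probability under the measure with density $|x|^2/d$ relative to $\pi$.

Apply (4.12) with $\gamma=\beta(\ell,\sigma^2)$. Then (4.20) holds with $\beta$ in place of $\alpha$, and both assertions follow from part 3 of Proposition 1. ∎

## 5. Discussion

For smooth targets with bounded Hessian and proposals on the diffusive scale, noise satisfying our assumptions affects the asymptotic variance in two separate ways. Typical values of the noise slow down a diffusion, and rare large values add holding times. The first effect is multiplied by $\lambda^{-2}$ and the second is not. This is why the optimal Gaussian noise is larger in high dimensions than multiplicative bounds suggest.

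Formula (2.4) also suggests an explanation for a discrepancy in [18], where experiments on a five-dimensional Gaussian target favoured $\sigma^2\approx2$. For one coordinate of that target, the formula gives a cost proportional to $\{4d/(\ell^2\alpha)+2e^{\sigma^2}\}/\sigma^2$. At $d=5$ this is smallest near $\sigma^2=1.9$. The calculation is only an extrapolation, since for fixed Gaussian noise the holding-time term is smaller than the error allowed in Theorem 1.

The results have other limits. The constants are not explicit, and the rate $d^{-1/6}$ is too slow to certify a particular dimension. The chain is assumed stationary. Theorems 1 and 2 do not cover jumps much larger than $(\operatorname{tr}H)^{-1/2}$, which may be useful for multimodal targets. Finally, the tuning results rely on the Gaussian cost model, although Theorem 1 does not.

## Appendix: Proofs of the technical lemmas

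We use the following standard facts.

* The space $C_c^\infty$ is dense in $\mathcal H$, and $\mathsf L$ is essentially self-adjoint on it [4, Chapter 3]. Estimates below extend from $C_c^\infty$ by density.
* With $\nabla^*j=\nabla U\cdot j-\operatorname{div}j$, integration by parts gives Bochner's identity $\|\nabla^*j\|^2=\mathbb E[\operatorname{tr}\{(\nabla j)^2\}+j^\top\nabla^2U\,j]$. Therefore
$$
\|\nabla^*j\|\le\|j\|_+,\qquad\|\mathsf Lu\|\le\|\nabla u\|_+,\qquad\|\nabla^2u\|^2\le\|\mathsf Lu\|^2+\|\nabla u\|^2.\tag{A.1}
$$
* The Gaussian Poincaré inequality holds in $L^4$: $\mathbb E|F(Z)-\mathbb EF(Z)|^4\le C\,\mathbb E|\nabla F(Z)|^4$, with an absolute constant [11].

Under Assumption 1, $\nabla^2U$ has operator norm at most one and trace norm at most $\operatorname{tr}H$. Also $|\nabla U(x+y)-\nabla U(x)|\le|H^{1/2}y|$. Hence $p$ is $\lambda$-Lipschitz, with $|\nabla p|\le R$ and $|\operatorname{div}p|\le R^2/\lambda$ almost everywhere.

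### A.1. Proof of Lemma 1

Condition on $X=x$, and write $\ell=\ell(x)$ and $\zeta=\eta n+\zeta_\perp$. Then $\eta\sim N(-\ell/2,1)$ and $r_0=\ell\eta$, while $\zeta_\perp$ is an independent standard Gaussian vector in $n^\perp$. The law of $(\eta,V,V^*)$ weighted by $c_0$ is invariant under $(\eta,v,v^*)\mapsto(-\eta,v^*,v)$.

Let $\mathsf K_x(v;\cdot)$ be the conditional law of $(\eta,V^*)$ given $V=v$ under this weighted law. Since $\mathbb E[c_0\mid X,V]$ lies between $(1\wedge e^W)/C$ and $1\wedge e^W$, the density of $\mathsf K_x(v;\cdot)$ relative to the unweighted law lies between
$$
(1\wedge e^{\ell\eta})(1\wedge e^{w(x,v^*)})\qquad\text{and}\qquad C(1\vee e^{\ell\eta})\Lambda(v^*).\tag{A.2}
$$
The lower bound is a Doeblin condition. Acting on functions of $v^*$, $\mathsf K_x$ therefore contracts oscillations by a factor $1-1/C$.

Let $b_x(v)$ be the mean of $\eta$ under $\mathsf K_x(v;\cdot)$. Since $0\le\partial_\eta c_0\le\ell c_0$, Gaussian integration by parts gives $|b_x|\le\ell/2$. By the symmetry above, $b_x$ has mean zero under the invariant law of $\mathsf K_x$. Hence $\chi_x=\sum_{j\ge0}\mathsf K_x^jb_x$ converges. We subtract a constant so that $Q(\chi_x)=0$. Then $|\chi_x|\lesssim\ell$, and $\chi_x=b_x+\mathsf K_x\chi_x$, which says that
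$$
\mathbb E[c_0\{\eta+\chi_x(V^*)-\chi_x(V)\}\mid X=x,V]=0 .
$$
By symmetry, the expression in braces is orthogonal, with weight $c_0$, to every bounded increment $\phi(V^*)-\phi(V)$. Since $\chi_x$ depends on $v$ only through $w(x,v)$, it attains the infimum in (2.1). With $\boldsymbol\chi(x,v)=\chi_x(v)n(x)$, the three identities of the lemma follow.

We next examine the dependence on $x$. The logarithm of $c_0$ times the density of $\eta$ has $x$-gradient $O(1+|\eta|+M(v)+M(v^*))$. Integrating along a segment, and using (A.2) and $\mathbb E[\Lambda M]\le K$, gives
$$
\|\mathsf K_x(v;\cdot)-\mathsf K_y(v;\cdot)\|_{\rm TV}+|b_x(v)-b_y(v)|\lesssim M(v)|x-y| .
$$
The difference $\phi=\chi_x-\chi_y$ satisfies $\phi=\phi_0+\mathsf K_x\phi$, where
$$
\phi_0=b_x-b_y+(\mathsf K_x-\mathsf K_y)\chi_y=O(M|x-y|).
$$
By (A.2), $\mathsf K_xM\lesssim1$. Applying $\mathsf K_x$ to the equation for $\phi$ and using the contraction shows that $\mathsf K_x\phi$ has oscillation $O(|x-y|)$. As $Q(\phi)=0$, we obtain $|\phi|\lesssim M|x-y|$. The bound $\ell(y)|n(x)-n(y)|\le2|p(x)-p(y)|$ then shows that $\boldsymbol\chi$ is $CM(v)$-Lipschitz.

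It remains to treat $A$. We have
$$
(1\wedge e^{\ell\eta})(1\wedge e^W)(1\wedge e^{w(x,V^*)})\le c_0\le e^W .
$$
Under the product weight on the left, $\eta$ is symmetric and independent of $(V,V^*)$. This bounds $\alpha$ and $\beta$ below, and the right-hand inequality bounds them above. The derivative bounds just obtained show that both are $C$-Lipschitz in $x$.

Moreover $|\alpha-\beta|\lesssim\ell$. Indeed $\chi_x=O(\ell)$, $\mathbb E\eta^2=1+\ell^2/4$, and $c_0$ is within a factor $e^{\ell|\eta|}$ of a weight that does not involve $\eta$. Finally,
$$
A^{1/2}=\sqrt\alpha\,I+(\sqrt\beta-\sqrt\alpha)\,nn^\top,\qquad|\partial_in|\le|\partial_ip|/\ell .
$$
The factor $1/\ell$ is cancelled by $|\sqrt\beta-\sqrt\alpha|\lesssim\ell$. At zeros of $p$ we use directly that the second summand is $O(|p|)$. Since $|\nabla p|\le R$, the last claim follows. ∎

### A.2. Proof of Lemma 2

The error $r-r_0$ is not small at every position. We first show that it is small when weighted by the square of any function in $\mathcal H$.

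**Step 1: weighted bounds.** If a Lipschitz field $b$ has $|b|+|\nabla b|\lesssim1$, then (A.1) and the identity $\varphi\nabla^*b=\nabla^*(\varphi b)+b\cdot\nabla\varphi$ give
$$
\|\varphi\nabla^*b\|\lesssim\|\varphi\|_+ .\tag{A.3}
$$
Define
$$
\epsilon_1=|\nabla U+p/\lambda|=(|\nabla U|-R/\lambda)_+,\qquad
\epsilon_2(x)=\lambda^{-1}\mathbb E[(1\wedge|r-r_0|)^4\mid X=x]^{1/4}.
$$
We claim that
$$
\|\epsilon_1\varphi\|+\|\epsilon_2\varphi\|\lesssim\|\varphi\|_+ .\tag{A.4}
$$
Where $\epsilon_1>0$, we have $-\nabla^*p=R|\nabla U|+\operatorname{div}p\ge R\epsilon_1$. So (A.3) proves the first bound.

For the second, let $q=U(x+\lambda Z)-U(x)-\lambda Z\cdot\nabla U(x)$. Given $X=x$,
$$
r-r_0=-(\lambda\nabla U+p)\cdot Z-(q-\mathbb Eq)+\tfrac12(|p|^2-2\mathbb Eq).
$$
The first term has $L^4$ norm $O(\lambda\epsilon_1)$. The second has $L^4$ norm $O(\lambda)$, because $|\nabla_zq|\le\lambda^2|H^{1/2}z|$.

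For the third term, put $b_0(x)=\lambda\int_0^1\mathbb E\nabla U(x+\sqrt s\,\lambda Z)\,ds$. The heat equation gives $2\mathbb Eq=\lambda\operatorname{div}b_0$. Also $|b_0-\lambda\nabla U|\le R\lambda$ and $|\nabla b_0|\le R$. Let $b$ be the projection of $b_0$ onto the ball of radius $4R$. On the open set $\{\lambda\epsilon_1<1\}$ we have $b=b_0$, and
$$
|p|^2-2\mathbb Eq=\lambda\nabla^*b+O(\lambda+\lambda\epsilon_1).
$$
Off this set, $\epsilon_2\le1/\lambda\le\epsilon_1$. Thus $\epsilon_2\lesssim1+\epsilon_1+|\nabla^*b|$ almost everywhere, and (A.4) follows from (A.3).

**Step 2: replacing $c$ by $c_0$.** Let $\Theta=|c-c_0|/(c+c_0)$. Then
$$
\Theta\le1\wedge|r-r_0|+|w(X^*,V^*)-w(X,V^*)| .
$$
Given $(X,V^*)$, the increment of $w$ has mean $O(\lambda M(V^*))$, by the heat equation and the bound on $\Delta_xw$. By the Gaussian Poincaré inequality, its $L^4$ norm is of the same order.

Suppose that $|F|\lesssim|Z\cdot j(X)|+|j(X)|$ for a vector field $j$. Use $c+c_0\le2e^W$, integrate out $V$, and apply the Cauchy–Schwarz inequality in $Z$. With (A.4) for $\varphi=|j|$, this gives
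$$
\|F\|_{c+c_0}\lesssim\|j\|,\qquad\|\Theta F\|_{c+c_0}\lesssim\lambda\|j\|_+ .\tag{A.5}
$$
Constant choices of $\varphi$ and $F$ in (A.4) and (A.5) prove the last assertion of the lemma.

**Step 3: Taylor expansion.** Integrating along the segment from $X$ to $X_s$ and using (4.4) gives
$$
\|\varphi(X_s)-\varphi(X)\|_a\lesssim\lambda\|\nabla\varphi\| .\tag{A.6}
$$
Next,
$$
\delta u-\lambda Z\cdot\nabla u(X)=\lambda^2\int_0^1(1-s)Z^\top\nabla^2u(X_s)Z\,ds .
$$
For a symmetric matrix $B$,
$$
\mathbb E(Z^\top\Xi B\Xi Z-\operatorname{tr}B)^2=2|\Xi B\Xi|^2+[\operatorname{tr}\{B(\Xi^2-I)\}]^2\lesssim|B|^2 .
$$
By (4.4), we may therefore replace the quadratic form by $\Delta u(X_s)$, with an error $O(\|\nabla u\|_+)$ in $\|\cdot\|_a$. Now write
$$
\Delta u=\mathsf Lu+(\nabla U+p/\lambda)\cdot\nabla u-p\cdot\nabla u/\lambda .
$$
The first two terms have norm $O(\|\nabla u\|_+)$, by (A.1) and (A.4). By (A.6), evaluating the third at $X$ instead of $X_s$ makes an error of the same order. With (4.2), this proves
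$$
\|\delta u-\lambda\zeta\cdot\nabla u\|_c\lesssim\lambda^2\|\nabla u\|_+ .\tag{A.7}
$$

For fixed $v$, the function $\varphi_v=\boldsymbol\chi(\cdot,v)\cdot\nabla u$ satisfies $\|\nabla\varphi_v\|\lesssim M(v)\|\nabla u\|_+$. By (4.2), (A.6) and $\mathbb E[\Lambda M^2]\le K$,
$$
\|\varphi_{V^*}(X^*)-\varphi_{V^*}(X)\|_c\lesssim\lambda\|\nabla u\|_+ .
$$
Hence
$$
\|\delta u^\sharp-\lambda\mathbf D\cdot\nabla u\|_c\lesssim\lambda^2\|\nabla u\|_+ .\tag{A.8}
$$

**Step 4: conclusion.** Put $F=\mathbf D\cdot\nabla u$, to which (A.5) applies with $j=\nabla u$.

Lemma 1 gives $\|F\|_{c_0}^2=2\mathcal E(u)$, and $|\|F\|_c-\|F\|_{c_0}|\le\|\Theta F\|_{c+c_0}$. With (A.8), this proves (4.5).

By (A.8), $\mathcal D(h,u^\sharp)=-\lambda\mathbb E[chF]+O(\lambda^2\|h\|_c\|\nabla u\|_+)$. Lemma 1 gives $\mathbb E[c_0hF]=0$, so
$$
|\mathbb E[chF]|\le\|h\|_{c+c_0}\|\Theta F\|_{c+c_0}\lesssim\lambda\|h\|_c\|\nabla u\|_+ .
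$$
This proves (4.6).

For (4.7), start from $\frac12\mathbb E[c\,\delta\psi\,\delta u^\sharp]$. Replace $\delta u^\sharp$ by $\lambda F$, using (A.6) and (A.8). Then replace $\delta\psi$ by $\lambda\zeta\cdot\nabla\psi$, using (A.7), and $c$ by $c_0$, using (A.5). Each error is bounded by the right-hand side of (4.7). By Lemma 1, what remains is $\lambda^2\mathcal E(\psi,u)$. ∎

### A.3. Proof of Lemma 3

The first three bounds follow from the spectral theorem and (A.1).

For $s>0$, the function $T_s\varphi$ is smooth, and $\mathsf L\nabla T_s\varphi=\nabla\mathsf LT_s\varphi+\nabla^2U\,\nabla T_s\varphi$ lies in $L^2(\pi)$. By essential self-adjointness, $\nabla T_s\varphi$ is in the domain of $\mathsf L$. Differentiating $T_{t-s}\nabla T_s\varphi$ in $s$ then gives
$$
\|\nabla T_t\varphi-T_t\nabla\varphi\|\le t\|\nabla\varphi\| .
$$

Next let $B=A^{1/2}$, and for square-integrable fields $j,h$ put $j_s=T_sj$ and $h_s=T_{t-s}h$. Integration by parts gives
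$$
\frac d{ds}\langle Bj_s,h_s\rangle=\sum_i\big\{\langle(\partial_iB)j_s,\partial_ih_s\rangle-\langle\partial_ij_s,(\partial_iB)h_s\rangle\big\}.
$$
By Lemma 1 and the bound $\|\nabla T_sj\|\le s^{-1/2}\|j\|$, this is $O(s^{-1/2}+(t-s)^{-1/2})\|j\|\|h\|$. Integration over $s$ yields $\|BT_tj-T_t(Bj)\|\lesssim\sqrt t\,\|j\|$. Taking $j=\nabla\varphi$ proves (4.8). ∎

### A.4. Proof of Lemma 4

We first average over the noise. Let $\bar g(x)$ be the mean of $g(x,\cdot)$ under the probability measure proportional to $(1\wedge e^{w(x,v)})Q(dv)$. Put $c_1=e^W\wedge e^r$. Then $c\ge c_1(1\wedge e^{W^*})$ and $c_1\ge a(1\wedge e^W)$. Jensen's inequality, first in $V^*$ and then in $V$, gives
$$
\|\delta\bar g\|_a^2\lesssim\|g(X,V)-\bar g(X^*)\|_{c_1}^2\lesssim\mathcal D(g).
$$
Since $\mathbb E[c\mid X,Z,V]\le c_1$ and $\mathbb E[c_1\mid X,Z]\le a$, the triangle inequality yields $\|g-\bar g\|_c^2\lesssim\mathcal D(g)$.

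We now average over position. Let $q(x,y)$ be the proposal density, $z=(y-x)/\lambda$, $b=p/R$ and $\vartheta(t)=0\vee(t\wedge1)$. Define
$$
k(x,y)=q(x,y)\,e^{-\lambda^2z^\top Hz/2}\,\vartheta\big(1-|b(x)|+b(x)\cdot z\big)^2 .
$$
This kernel has three properties.

* Where $k>0$, we have $-\lambda\nabla U(x)\cdot z\ge-R$. Indeed, if $|b|<1$ then $-\lambda\nabla U=Rb$ and $b\cdot z>-1$; if $|b|=1$ then $b\cdot z>0$. Hence $k(x,y)\le e^Rq(x,y)\{1\wedge\pi(y)/\pi(x)\}$.
* The last factor of $k$ equals one when $n(x)\cdot z\ge1$. Jensen's inequality on this event gives $\int k(x,y)\,dy\ge1/C$.
* The map $x\mapsto\sqrt{k(x,\cdot)}$ is $(C/\lambda)$-Lipschitz into $L^2(dy)$. Indeed, its derivative along a unit vector $e$ is bounded by $C\sqrt q\,\{(1+|e\cdot z|)/\lambda+\lambda|He\cdot z|+|\partial_eb\cdot z|\}$.

Set
$$
\psi_0(x)=\frac{\int\bar g(y)k(x,y)\,dy}{\int k(x,y)\,dy},\qquad
\mathcal R(x)=\int\{\bar g(y)-\bar g(x)\}^2k(x,y)\,dy .
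$$
The first property gives $\mathbb E\mathcal R(X)\lesssim\|\delta\bar g\|_a^2\lesssim\mathcal D(g)$, and the second gives $(\psi_0-\bar g)^2\lesssim\mathcal R$. By the third, $\psi_0$ is Lipschitz, and almost everywhere
$$
|\partial_e\psi_0(x)|\lesssim\int|\bar g(y)-\psi_0(x)|\sqrt k\,|\partial_e\sqrt k|\,dy\lesssim\lambda^{-1}\mathcal R(x)^{1/2}.
$$
Here we used that $\psi_0(x)$ minimises $t\mapsto\int(\bar g-t)^2k\,dy$. The bound holds for every unit $e$, so $\lambda^2|\nabla\psi_0|^2\lesssim\mathcal R$. Finally $\|\bar g-\psi_0\|_c\le\|\bar g-\psi_0\|$, and the lemma follows. ∎

## References

1. Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* **50** 3592–3618.
2. Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* **37** 697–725.
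3. Andrieu, C. and Vihola, M. (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab.* **25** 1030–1077.
4. Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
5. Beaumont, M. A. (2003). Estimation of population growth or decline in genetically monitored populations. *Genetics* **164** 1139–1160.
6. Burago, D., Ivanov, S. and Kurylev, Y. (2014). A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* **4** 675–714.
7. Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* **28** 2309–2334.
8. Doucet, A., Pitt, M. K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika* **102** 295–313.
9. Kamatani, K. (2020). Random walk Metropolis algorithm in high dimension with non-Gaussian target distributions. *Stochastic Process. Appl.* **130** 297–327.
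10. Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.
11. Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241. Springer.
12. Pitt, M. K. (2026). Autoregressive proposals based upon Laplace approximations. arXiv:2612.17215.
13. Pitt, M. K., Silva, R., Giordani, P. and Kohn, R. (2012). On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. *J. Econometrics* **171** 134–151.
14. Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7** 110–120.
15. Schmon, S. M., Deligiannidis, G., Doucet, A. and Pitt, M. K. (2021). Large-sample asymptotics of the pseudo-marginal method. *Biometrika* **108** 37–51.
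16. Sherlock, C. (2016). Optimal scaling for the pseudo-marginal random walk Metropolis: insensitivity to the noise generating mechanism. *Methodol. Comput. Appl. Probab.* **18** 869–884.
17. Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis–Hastings algorithms. arXiv:2411.10785.
18. Sherlock, C., Thiery, A. H., Roberts, G. O. and Rosenthal, J. S. (2015). On the efficiency of pseudo-marginal random walk Metropolis algorithms. *Ann. Statist.* **43** 238–275.
19. Yang, J., Roberts, G. O. and Rosenthal, J. S. (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* **130** 6094–6132.
20. Zanella, G., Bédard, M. and Kendall, W. S. (2017). A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.* **127** 4053–4082.
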